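# Class Ratio Estimation outside the Trust Boundary: A Littlestone Characterization under Pure and Approximate Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we determine when class ratios can be estimated from a differentially private release that protects both features and labels, and that is published before the unlabeled target set is known. We assume that the instance space is finite and that the class distributions are told apart by a known family of subsets. If only labels are private, or if the private algorithm sees the target, bounded VC dimension suffices. We show that a published release requires bounded Littlestone dimension, even for two perfectly separated classes and an analyst who knows the target distribution. We show that this condition is also sufficient, and that it is sufficient under *pure* differential privacy, where it does not suffice for publishing a classifier. With instance labels our guarantee covers every target. With only label counts from separate owners, it covers targets in which no class is rare. The main tool converts any approximately private release with small δ into a purely private one, at polynomial cost in samples, for an analyst who holds such a target set. For such targets and instance-labeled data we also show that kernel mean matching succeeds whenever any private method does, provided that the kernel acts on sets of instances. All results concern sample size, not running time.

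## 1. INTRODUCTION

Class ratio estimation asks for the proportion of each class in an unlabeled set of instances, such as the prevalence of a disease in a town. The labeled records needed for training usually belong to hospitals or agencies that cannot share them. Iyer, Nath and Sarawagi [19] therefore posed the problem *outside the trust boundary*. The owners publish once, and an analyst later combines their releases with a target set that the owners never see. Their method protects labels and leaves features in the clear. They listed the protection of features as future work.

We ask when this can be done at all. One route is to publish a private classifier and count its predictions. Under $(\epsilon,\delta)$-privacy, private classification is governed by the Littlestone dimension [2, 9]. Under pure privacy ($\delta=0$) it is strictly harder [15]. But class ratio estimation asks for only a few numbers, and its input is a whole set of instances. Neither known barrier applies automatically, and a curator who is given unlabeled data escapes both [1, 4].

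We show that the first barrier remains and the second disappears. An example explains the second claim. Suppose that one class is spread over an unknown line in a huge finite plane. A purely private mechanism with few records cannot name the line, but it can publish a short hash of it. The analyst lists the lines through pairs of target instances and picks the one with the right hash. Thus the target set decodes a release that is nearly useless by itself. We prove that this idea works for every approximately private mechanism with small $\delta$.

Our contributions are as follows. Throughout, the instance space is finite, and the sample sizes in our general upper bounds do not depend on its size.

1. **A characterization.** When a family $\mathcal C$ of subsets separates the classes, bounded sample sizes suffice if and only if $\mathcal C$ has bounded Littlestone dimension. The answer is the same for pure and approximate privacy. It is also the same for instance-level and set-level supervision, where the latter needs well-conditioned training proportions and a target with no rare class (Theorem 1).

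2. **Removing $\delta$.** Any $(1,\delta)$-private release on $n$ labeled records, with $\delta$ below a small multiple of $1/n$, can be conveyed under $(\epsilon,0)$-privacy to an analyst whose target has no rare class. This takes $\tilde O(n^3/\epsilon)$ records (Theorem 2).

3. **An impossibility result.** For two classes separated by a threshold on $T$ points, every $(1,1/(20n))$-private release needs $n=\Omega(\log^*T)$ records, even if the analyst has unlimited target data (Theorem 3). Inside the trust boundary a constant number suffices.

4. **The role of kernels.** Under pure privacy, estimators that add up per-instance scores, including the form used in [19], can need unbounded sample sizes where ours needs constants (Theorem 4). For instance-labeled data and targets with no rare class, a model admits private estimation exactly when a bounded kernel *on sets* separates its mixtures (Theorem 5).

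Section 2 states the problem and the main result. Section 3 gives the mechanism, Section 4 the lower bound, and Section 5 the results on kernels. Sections 6 and 7 discuss related work and conclude.

## 2. CLASS RATIO ESTIMATION FROM A PRIVATE RELEASE

### 2.1 Problem statement

Let $\mathcal X$ be a finite set, let $\mathcal Y=\{1,\dots,c\}$, and let $\Delta_c$ be the probability simplex on $\mathcal Y$. Class $y$ has an unknown distribution $P_y$ on $\mathcal X$, common to training and target data. For $\rho\in\Delta_c$ write $Q_\rho=\sum_y\rho_yP_y$. A *model* $\mathcal M$ is a set of tuples $(P_1,\dots,P_c)$.

The *target set* $U$ consists of independent draws from $Q_{\rho_u}$, with $\rho_u$ unknown. We call $\rho_u$ *$\gamma$-balanced* if all its entries are at least $\gamma$.

Training records $(x,y)$ are independent, with $x\sim P_y$ given $y$. We consider two kinds of supervision.

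- **Instance-labeled.** One owner holds records whose labels are uniformly distributed and visible.
- **Set-labeled**, as in [19]. There are $c$ owners. Owner $j$ holds a set whose labels have distribution $\rho_j$, and sees only its features and its label counts. The matrix $\Pi=[\rho_1\cdots\rho_c]$ is invertible, with $\|\Pi^{-1}\|_{1\to1}\le\kappa$ for a known $\kappa\ge1$.

A mechanism $g$ is *$(\epsilon,\delta)$-private* if
$$\Pr[g(S)\in E]\le e^\epsilon\Pr[g(S')\in E]+\delta$$
for all events $E$ and all inputs $S,S'$ that differ in one record, features included [14]. A *scheme* consists of a private mechanism, which does not see $U$, and an estimator $\hat\rho_u\in\Delta_c$ computed from the release and $U$. It has *error $\alpha$* if $\|\hat\rho_u-\rho_u\|_1\le\alpha$ with probability at least $0.9$, for every tuple in $\mathcal M$ and every target under consideration.

Class ratios are identifiable only if different mixtures can be told apart. For a family $\mathcal C$ of subsets of $\mathcal X$, let $\|\mu\|_{\mathcal C}=\max_{A\in\mathcal C}|\mu(A)|$. The model $\mathcal M(\mathcal C,\lambda)$ consists of the tuples with
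$$\|Q_\rho-Q_{\rho'}\|_{\mathcal C}\ \ge\ \lambda\|\rho-\rho'\|_1\qquad\text{for all }\rho,\rho'\in\Delta_c.\tag{1}$$
The classes may overlap. If $c=2$ and some $A\in\mathcal C$ has $P_1(A)=1$ and $P_2(A)=0$, then (1) holds with $\lambda=1/2$.

### 2.2 Existing tools

Consider a complete binary tree with a point of $\mathcal X$ at each internal node. A path from the root to a leaf declares each point on it "in" or "out". The *Littlestone dimension* $d$ of $\mathcal C$ is the largest depth of such a tree in which every path agrees with some $A\in\mathcal C$. The *dual* dimension $d^*$ is defined by exchanging points and sets. The VC dimension is at most $d$. We use two published facts.

**FACT 1** (sanitizers [17], building on [5]). *For $a,\beta,\delta\in(0,1)$ there is a $(1,\delta)$-private mechanism with the following guarantee. From $s$ independent draws of any distribution $Q$ on $\mathcal X$, it returns $F:\mathcal C\to[0,1]$ such that $\max_A|F(A)-Q(A)|\le a$ with probability at least $1-\beta$. Here $s$ is polynomial in $d,d^*,1/a,\log(1/\beta)$ and $\log(1/\delta)$. For thresholds on $T$ points, $\log^*T$ can replace $d$ and $d^*$ [10, 21].*

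The cited results approximate the empirical distribution. Uniform convergence gives the form stated here.

**FACT 2** (Shelah, Hodges; see [2]). *Say that $\mathcal C$ contains $T$ thresholds if there are points $x_1,\dots,x_T$ and sets $A_1,\dots,A_T\in\mathcal C$ with $x_i\in A_j$ exactly when $i\le j$. Then $\mathcal C$ contains $\lfloor\log_2d\rfloor$ thresholds. Conversely, containing $T$ thresholds implies $d\ge\lfloor\log_2T\rfloor$.*

Containing thresholds is symmetric in points and sets. Hence $d^*$ is bounded by a function of $d$.

### 2.3 The estimator

Following [19], we fit the target by an affine combination of the training sets, but we measure the fit in $\|\cdot\|_{\mathcal C}$. Given functions $F_1,\dots,F_c,F_u$ on $\mathcal C$ and a matrix $\tilde\Pi$, let
$$\hat w\in\arg\min\Big\{\max_{A\in\mathcal C}\Big|\sum_jw_jF_j(A)-F_u(A)\Big|\ :\ \sum_jw_j=1,\ \|w\|_1\le\kappa\Big\}.\tag{2}$$
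Let $\hat\rho_u$ be a point of $\Delta_c$ nearest to $\tilde\Pi\hat w$ in $\ell_1$.

**LEMMA 1.** *Assume (1) with $\lambda\le1$. Suppose that $\max_A|F_j(A)-Q_{\rho_j}(A)|\le a$ for $j\in\{1,\dots,c,u\}$, and that $\|\tilde\Pi-\Pi\|_{1\to1}\le a$. Then $\|\hat\rho_u-\rho_u\|_1\le10\kappa a/\lambda$.*

PROOF. The vector $\Pi^{-1}\rho_u$ is feasible in (2), with objective at most $(\kappa+1)a\le2\kappa a$. Hence $\|\sum_j\hat w_jQ_{\rho_j}-Q_{\rho_u}\|_{\mathcal C}\le4\kappa a$. The entries of $\Pi\hat w-\rho_u$ sum to zero, so (1) and scaling give $\|\Pi\hat w-\rho_u\|_1\le4\kappa a/\lambda$. Replacing $\Pi$ by $\tilde\Pi$ adds at most $\kappa a$, and the projection at most doubles the error. □

### 2.4 Main result

**THEOREM 1.** *Let $\mathcal C$ have Littlestone dimension $d$ and dual dimension $d^*$, and let $\alpha,\gamma,\lambda,\epsilon\in(0,1]$.*

*(a) With set-labeled data there is an $(\epsilon,0)$-private scheme with error $\alpha$ on $\mathcal M(\mathcal C,\lambda)$ for all $\gamma$-balanced targets. The owners do not communicate with each other. The training and target sizes are polynomial in $d,d^*,c,\kappa,1/\alpha,1/\gamma,1/\lambda$ and $1/\epsilon$.*

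*(b) With instance-labeled data there is an $(\epsilon,0)$-private scheme with error $\alpha$ on $\mathcal M(\mathcal C,\lambda)$ for all targets in $\Delta_c$. The sizes are polynomial in $d,d^*,c,1/\alpha,1/\lambda$ and $1/\epsilon$.*

*(c) Let $c=2$. Suppose that a $(1,\delta)$-private scheme uses $n$ training records, has $\delta\le1/(20n)$, and has error $\alpha<1/3$ on $\mathcal M(\mathcal C,1/2)$ for all $\frac13$-balanced targets. Then $n=\Omega(\log^*d)$. This holds for either kind of supervision, and even if the analyst is given $Q_{\rho_u}$ exactly.*

Thus, for two classes and any collection of families $\mathcal C$, bounded sample sizes suffice at every fixed accuracy exactly when the Littlestone dimensions are bounded. We prove (a) and (b) in Section 3.3, and (c) in Section 4.

#### 2.4.1 What the trust boundary costs

Let $v$ be the VC dimension of $\mathcal C$.

If only labels are private, the owners can publish their features together with Laplace-perturbed counts. The analyst applies Lemma 1 to empirical distributions, and sample sizes polynomial in $v$ suffice.

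The same is true if everything is private but one trusted algorithm holds both training and target data. It runs this estimator on disjoint blocks. It then uses the exponential mechanism to select a point of an $\alpha$-net of $\Delta_c$ that is close to most of the block estimates [14].

The table gives the number of training records for two examples, with $c=2$, $\lambda=1/2$, and fixed $\alpha<1/3$ and $\epsilon\le1$. Lines have $d,d^*\le2$, because two distinct lines share at most one point.

| Setting | Thresholds on $T$ points | Lines in $\mathbb F_q^2$ |
|---|---|---|
| Only labels private, or inside the boundary | $O(1)$ | $O(1)$ |
| Outside the boundary, $\delta=1/(20n)$ | $(\log^*T)^{\Theta(1)}$ | $O(1)$ |
| Outside the boundary, $\delta=0$ | $(\log^*T)^{\Theta(1)}$ | $O(1)$ |
| Publishing a classifier, $\delta=0$ [15] | $\Theta(\log T)$ | $\Theta(\log q)$ |

The upper bounds for thresholds follow from the proof of Theorem 1 and the last sentence of Fact 1. They show that $\log^*d$ in (c) cannot in general be improved by more than a polynomial. Restricting to finite subsets also shows that no finite training set suffices for thresholds on the real line.

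## 3. PRESERVING PURE PRIVACY

In this section we show how to convey the output of an approximately private mechanism under pure privacy. For a distribution $R$ on $\mathcal X\times\mathcal Y$, let $R^x$ be its marginal on $\mathcal X$.

**THEOREM 2.** *Let $\beta\in(0,1/24]$ and $\gamma,\epsilon\in(0,1]$. Let $g$ be a $(1,\delta)$-private mechanism on $n$ records, with $\delta\le\beta/n$. Put*
$$N=\lceil n/\beta^2\rceil,\quad m=n\lceil2N/\gamma\rceil,\quad b=\lceil n\log_2(cm)+2\log_2(1/\beta)\rceil,\quad L=\lceil8b/\epsilon\rceil .$$
*There is an $(\epsilon,0)$-private mechanism $g'$ on $nNL$ records that outputs data-independent coins and $b$ further bits. There is also a decoder with the following property.*

*Let $R_1,\dots,R_n$ be any distributions of records, and give $g'$ $NL$ independent draws from each. Give the decoder the release and $m$ independent draws from any distribution $Q$ on $\mathcal X$. Then there is a random variable $Z^*$, determined by the coins and the $R_i$, that has the law of $g(S)$ for $S\sim R_1\times\dots\times R_n$ and satisfies:*

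*(i) the decoder returns $Z^*$ or a failure symbol $\bot$ with probability at least $1-18\beta$;*

*(ii) if $Q\ge\gamma R_i^x$ for all $i$, the decoder returns $Z^*$ with probability at least $1-24\beta$.*

### 3.1 The mechanism

Let $B$ be the number of possible inputs of $g$, and let $\nu$ be the average of the $B$ output laws. Each $g(S)$ has a density $p_S\le B$ with respect to $\nu$.

**Coins.** The coins are independent triples $(z_k,t_k,\tau_k)$, $k\ge1$, with independent components. Here $z_k\sim\nu$, the height $t_k$ is uniform on $[0,B]$, and the *tag* $\tau_k$ is uniform on $\{0,1\}^b$.

For a density $q\le B$, let $\iota(q)$ be the first $k$ with $t_k\le q(z_k)$. This is correlated sampling [18]. The index $\iota(q)$ is geometric with mean $B$, and $z_{\iota(q)}$ has density $q$. Looking at the first point under the graph of $\max(q,q')$ gives
$$\Pr[\iota(q)\ne\iota(q')]=\frac{\int|q-q'|\,d\nu}{\int\max(q,q')\,d\nu}\le2\,\mathrm{TV}(q,q').\tag{3}$$

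**Pools.** A *pool* $W=(W_1,\dots,W_n)$ has $N$ independent draws from $R_i$ in $W_i$. Let $q_W$ be the average of $p_S$ over $S\in W_1\times\dots\times W_n$.

**Publisher.** Split the records into $L$ pools. Each pool $W$ votes for the tag $\tau_{\iota(q_W)}$. Publish the coins and one string $\tau\in\{0,1\}^b$, chosen with probability proportional to $\exp(\epsilon\cdot\mathrm{votes}(\tau)/2)$.

**Decoder.** From the $m$ unlabeled instances $U$, form the list
$$\mathcal L(U)=\{k\le B/\beta\ :\ t_k\le p_S(z_k)\text{ for some }S\in(U\times\mathcal Y)^n\}.$$
If exactly one $k\in\mathcal L(U)$ has $\tau_k=\tau$, return $z_k$. Otherwise return $\bot$.

### 3.2 Proof of Theorem 2

Let $\bar p=\mathbb E\,p_S$ for $S\sim R_1\times\dots\times R_n$. We first show that $q_W$ depends little on the pool. This is a version of the passage from privacy to replicability in [8], and we give a direct proof.

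**LEMMA 2.** $\mathbb E\,\mathrm{TV}(q_W,\bar p)\le n\delta+\sqrt{n/N}$.

PROOF. Draw $Z$ from $q_W$. The left side is the total variation distance between the law of $(Z,W)$ and the product of its marginals.

Let $q^i=\mathbb E[q_W\mid W_1,\dots,W_i]$, so that $q^0=\bar p$. We can generate $(Z,W)$ by first drawing $z$ from $\bar p$ and then drawing each $W_i$ in turn, with density $q^i(z)/q^{i-1}(z)$ relative to $R_i^N$.

Fix $W_1,\dots,W_{i-1}$. Let $p^w$ be the output density of $g$ when record $i$ equals $w$, earlier records are drawn from their parts of the pool, and later records are fresh. Then
$$q^{i-1}=\mathbb E_{w\sim R_i}\,p^w,\qquad q^i=\frac1N\sum_{w\in W_i}p^w .$$
Averaging the privacy inequality gives $\int(p^w-e\,q^{i-1})_+\,d\nu\le\delta$ for every $w$. Define
$$f_z(w)=\min\{p^w(z)/q^{i-1}(z),\,e\},\qquad a_z=1-\mathbb E_{w\sim R_i}f_z(w)\ge0,$$
taking $f_z=1$ if $q^{i-1}(z)=0$. Then $\int a_z\,q^{i-1}(z)\,d\nu(z)\le\delta$.

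Now modify the process by drawing $W_i$ with density $a_z+N^{-1}\sum_{w\in W_i}f_z(w)$. The original and modified densities both dominate $N^{-1}\sum_w f_z(w)$, which has mass $1-a_z$. They therefore differ by at most $a_z$ in total variation. In the original process, $Z$ has density $q^{i-1}$ given $W_1,\dots,W_{i-1}$. Coupling step by step shows that the two processes differ by at most $n\delta$.

Each modified density has mean $1$ and variance at most $e^2/(4N)\le2/N$ under $R_i^N$. By the chain rule and $\mathrm{KL}\le\chi^2$, the modified process has divergence at most $2n/N$ from the product law. Pinsker's inequality completes the proof. □

*Privacy.* Fix the coins. One record affects one vote, so it changes each vote total by at most one. The choice of $\tau$ is therefore an $(\epsilon,0)$-private exponential mechanism [14].

*The published tag.* Put $k^*=\iota(\bar p)$ and $Z^*=z_{k^*}$, which has the required law. By Lemma 2 and (3), a pool independent of the coins satisfies
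$$\Pr[\iota(q_W)\ne k^*]\le4\beta.\tag{4}$$
By Markov's inequality, at least $3L/4$ pools vote for $\tau_{k^*}$, except with probability $16\beta$. When they do, a different string is published with probability at most $2^be^{-\epsilon L/4}\le2^{-b}\le\beta$.

*No false match.* For fixed $S$ and $k$, the event $t_k\le p_S(z_k)$ has probability $1/B$. Hence $\mathbb E|\mathcal L(U)|\le(cm)^n/\beta$. The tags are independent of $\mathcal L(U)$ and $k^*$. So the probability that some $k\in\mathcal L(U)\setminus\{k^*\}$ has tag $\tau_{k^*}$ is at most $2^{-b}(cm)^n/\beta\le\beta$. Together with the previous step, this proves (i).

*The list contains $k^*$.* Assume that $Q\ge\gamma R_i^x$ for all $i$. For the analysis, split $U$ into $n$ equal groups. We may generate each instance of group $i$ as follows. With probability $\gamma$ it is the feature of a hidden record drawn from $R_i$. Otherwise it is drawn from the remainder of $Q$.

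By the Chernoff bound, every group has at least $N$ hidden records, except with probability $ne^{-N/4}\le\beta$. The first $N$ hidden records of each group then form a pool $W$ that is independent of the coins. By (4), $\iota(q_W)=k^*$ except with probability $4\beta$. In that case
$$t_{k^*}\le q_W(z_{k^*})\le\max_{S\in(U\times\mathcal Y)^n}p_S(z_{k^*}).$$
Finally, $k^*\le B/\beta$ except with probability $\beta$. Thus $k^*\in\mathcal L(U)$ except with probability $6\beta$, which proves (ii). □

### 3.3 Estimation from the release

A $\gamma$-balanced target satisfies $Q_{\rho_u}\ge\gamma Q_\rho$ for every $\rho\in\Delta_c$. So the hypothesis of Theorem 2(ii) holds for any training record, whatever the model.

**COROLLARY 1.** *Suppose that a model has an instance-labeled $(1,\delta)$-private scheme with error $\alpha$ for $\gamma$-balanced targets, using $n$ records and $m_0$ target instances. Let $\beta\le1/24$ and $\delta\le\beta/n$. Then there is an $(\epsilon,0)$-private scheme whose estimate is within $\alpha$ with probability at least $0.9-24\beta$, for the same targets. It uses $O\big(\frac{n^3}{\beta^2\epsilon}\log\frac{cn}{\beta\gamma}\big)$ records and $m_0+O\big(\frac{n^2}{\beta^2\gamma}\big)$ target instances.*

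PROOF. Decode with $m$ target instances. Run the original estimator on the result and the other $m_0$ instances, which are independent of $Z^*$. □

PROOF OF THEOREM 1(a). Put $a=\alpha\lambda/(10\kappa)$ and $\beta=1/(1000c)$. The sample size $s$ in Fact 1 is polylogarithmic in $1/\delta$, so we can choose $\delta\le\beta/s$ while keeping $s$ polynomial.

Each owner applies Theorem 2 to this sanitizer with budget $\epsilon/2$. The sanitizer ignores labels, so this step uses only features. With the other $\epsilon/2$ the owner publishes Laplace-perturbed label proportions, which form a column of $\tilde\Pi$.

The analyst decodes $F_1,\dots,F_c$. All of them are recovered and $a$-accurate, except with probability $25c\beta=0.025$. Let $F_u$ be the empirical distribution of $U$. For polynomial sample sizes, $F_u$ and $\tilde\Pi$ are $a$-accurate except with probability $0.05$. Lemma 1 now gives the claim. □

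PROOF OF THEOREM 1(b). Here a failure to decode is itself informative, because it indicates a rare class. Put $a=\alpha\lambda/5$ and $\gamma=a/c$, and take $\beta$ as before.

For each class $y$, the owner takes the required number of features from the first records of that class, pads with a fixed point if there are too few, and shuffles them. The owner then applies Theorem 2 to the sanitizer with budget $\epsilon/2$. Replacing one record changes at most two of these multisets, each by one replacement. Hence the whole release is $(\epsilon,0)$-private.

Let $J$ be the set of classes for which the decoder does not return $\bot$. For polynomial sample sizes, parts (i) and (ii) of Theorem 2 show that the following hold together with probability at least $0.9$:

- no padding occurs;
- $F_u$ and all $F_y$ with $y\in J$ are $a$-accurate;
- $J$ contains every class with $\rho_{uy}\ge\gamma$.

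The analyst minimizes the objective of (2) over those $w\in\Delta_c$ that are supported on $J$, and returns the minimizer $\hat w$. The mass of $\rho_u$ outside $J$ is at most $a$. Moving that mass into $J$ gives a feasible point with objective at most $3a$. Therefore $\|Q_{\hat w}-Q_{\rho_u}\|_{\mathcal C}\le5a$, and (1) gives $\|\hat w-\rho_u\|_1\le\alpha$. □

## 4. LIMITS OF ANY RELEASE

Section 3 shows that lower bounds for publishing a classifier need not apply to an analyst who holds a set. We therefore prove something stronger. We find two problems that have the same target distribution, different class ratios, and similar laws of the release.

**THEOREM 3.** *There is an absolute constant $C$ with the following property. Let $g$ take $n$ points of $[T]$ from each of two classes, and let it be $(1,\delta)$-private under replacement of one point. Suppose that $\delta\le1/(20n)$ and $\log^*T\ge Cn$. Then there is a set $H\subseteq[T]$ for which the laws of the release in the following two cases are within $0.3$ in total variation:*

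1. *$P_1$ is uniform on the lowest third of $H$, and $P_2$ is uniform on the rest;*
2. *$P_1$ is uniform on the lowest two thirds of $H$, and $P_2$ is uniform on the rest.*

The proof uses two lemmas. The first says that the output density on a random input is rarely much larger than its mean. It is a crude form of the max-information bound of [24].

**LEMMA 3.** *Let $g$ be $(1,\delta)$-private, with output densities $p_S$. Let $S$ consist of $k$ independent records, let $Z=g(S)$, and let $\bar p=\mathbb E\,p_S$. Then $\Pr[p_S(Z)>6^k\bar p(Z)]\le2k\delta$.*

PROOF. Let $q^i$ be the density of $Z$ given the first $i$ records. Fix those records and let $E=\{z:q^i(z)>6q^{i-1}(z)\}$. Averaging the privacy inequality gives
$$q^i(E)\le e\,q^{i-1}(E)+\delta\le\tfrac12q^i(E)+\delta .$$
Hence $q^i(E)\le2\delta$. Take a union bound over $i$, and use $q^0=\bar p$ and $q^k=p_S$. □

The second lemma says that, on a suitable subset, inner products cannot detect how two samples interlace. It is a finite Hilbert space relative of Kalton's argument on interlaced sets [20].

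We need the Erdős–Rado bound (see [2]). Define $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{i+1}(x)=2^{\mathrm{twr}_i(x)}$. For $s>r\ge2$ and $\chi\ge2$, every $\chi$-coloring of the $r$-subsets of $[T]$ has a monochromatic set of size $s$, provided that $T\ge\mathrm{twr}_r(3s\chi\log_2\chi)$.

**LEMMA 4.** *Let $\theta\in(0,1)$, and let $\psi_S$ be a unit vector of a real Hilbert space for each $k$-subset $S$ of $[T]$. Suppose that $\log^*T\ge C'(k+\log^*(h/\theta))$, where $C'$ is a large absolute constant. Then there are a set $H\subseteq[T]$ of size $h$ and a number $a\in[-1,1]$ such that*
$$|\langle\psi_S,\psi_{S'}\rangle-a|\le\theta\qquad\text{for all disjoint $k$-subsets }S,S'\subseteq H .$$

PROOF. Put $\eta=\theta/(4k^2)$ and $\ell=\lceil\exp(1+\pi/\eta)\rceil$. A *pattern* is a way of splitting $2k$ ordered positions into an ordered pair $(S,S')$ of $k$-sets.

Color each $2k$-subset of $[T]$ by listing $\langle\psi_S,\psi_{S'}\rangle$ for all patterns, with each value rounded toward zero to a multiple of $\eta$. There are at most $(3/\eta)^{4^k}$ colors. By the Erdős–Rado bound there is a monochromatic set of size $h+\ell+2k$. On this set each pattern has a single rounded value.

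Consider two patterns that differ by swapping an element of $S$ with an adjacent element of $S'$. Let $a_<$ be the value when the element of $S$ comes first, and $a_>$ the other value. Fix the remaining $2k-2$ points in the monochromatic set, leaving points $x_1<\dots<x_\ell$ of that set in the gap where the swap occurs. Let $u_i=\psi_S$ when the free element of $S$ is $x_i$. Let $v_j=\psi_{S'}$ when the free element of $S'$ is $x_j$.

Then $\langle u_i,v_j\rangle$ is within $\eta$ of $a_<$ for $i<j$, and within $\eta$ of $a_>$ for $i>j$. By Hilbert's inequality, the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. Applying this in each coordinate gives
$$\big(|a_<-a_>|-2\eta\big)\sum_{i<j}\frac1{j-i}\ \le\ \Big|\sum_{i\ne j}\frac{\langle u_i,v_j\rangle}{j-i}\Big|\ \le\ \pi\ell .$$
The sum on the left is at least $\ell(\ln\ell-1)\ge\pi\ell/\eta$. Hence $|a_<-a_>|\le3\eta$.

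Let $a$ be the value of the pattern in which $S$ lies entirely below $S'$. Every pattern is reached from this one by at most $k^2$ swaps. So every inner product of disjoint sets is within $\eta+3k^2\eta\le\theta$ of $a$. Take $H$ to be any $h$ points of the monochromatic set. □

PROOF OF THEOREM 3. We may assume that $g$ first shuffles each class, since this changes neither its privacy nor the laws in question. Put
$$k=2n,\qquad K=6^k,\qquad\theta=\frac1{600K},\qquad h=3\lceil2k^2/\theta\rceil .$$
Let $p_S$ be the output densities with respect to a common measure $\nu$. For each input $S$ define
$$\psi_S(z,t)=\mathbf 1\{0<t\le p_S(z)\}.$$
This is a unit vector in $L^2(\nu\otimes dt)$.

Identify a $k$-subset of $[T]$ with the input that has its lower half in class 1 and its upper half in class 2. For $C$ large enough, Lemma 4 applies and gives $H$ and $a$. In both cases of the theorem, an input without repeated points is a $k$-subset of $H$ under this identification.

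For case $j\in\{1,2\}$, let $\bar\psi_j=\mathbb E\,\psi_S$ and $\bar p_j=\mathbb E\,p_S$. Among two independent inputs, from the same case or from different cases, some point is repeated with probability at most $\binom{2k}2\cdot3/h\le\theta$. Hence each $\langle\bar\psi_i,\bar\psi_j\rangle$ is within $3\theta$ of $a$, and
$$\|\bar\psi_1-\bar\psi_2\|_2^2\le12\theta .$$

It remains to pass from $L^2$ to $L^1$. The region $\Omega=\{(z,t):0<t\le K(\bar p_1(z)+\bar p_2(z))\}$ has measure $2K$. By Lemma 3,
$$\int_{\Omega^c}\bar\psi_j\ \le\ \mathbb E\int(p_S-K\bar p_j)_+\,d\nu\ \le\ 2k\delta .$$
Since $\int\bar\psi_j(z,t)\,dt=\bar p_j(z)$, the Cauchy–Schwarz inequality on $\Omega$ gives
$$\|\bar p_1-\bar p_2\|_1\le\|\bar\psi_1-\bar\psi_2\|_1\le\sqrt{24K\theta}+4k\delta\le0.2+0.4 .$$
The total variation distance is half of this. □

PROOF OF THEOREM 1(c). By Fact 2, $\mathcal C$ contains $T=\lfloor\log_2d\rfloor$ thresholds. Identify their points with $[T]$.

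Training data of either kind with $n$ records can be simulated from $n$ points of each class: draw the labels, and give each record an unused point of its class. Replacing one point changes at most one record. So the scheme yields a mechanism of the kind in Theorem 3.

Suppose that $\log^*T\ge Cn$. Both cases of Theorem 3 lie in $\mathcal M(\mathcal C,1/2)$. Let the target be uniform on $H$. Its class ratio is $(\frac13,\frac23)$ in the first case and $(\frac23,\frac13)$ in the second, and these are at $\ell_1$ distance $2/3$. The target distribution is the same in both cases. Error below $1/3$ would therefore force the two laws of the release to be at least $0.8$ apart in total variation. This contradicts Theorem 3. Hence $n>\log^*T/C$. □

## 5. KERNELS ON INSTANCES AND KERNELS ON SETS

### 5.1 Per-instance scores are not enough

Let $c=2$. Call a scheme *additive* if the event $\hat\rho_{u1}>1/2$ has the form $\sum_{x\in U}w_Z(x)>0$, where $w_Z$ is a real function determined by the release $Z$.

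The estimator of [19], with any kernel and any privatized training embeddings that are fixed before $U$ is seen, is additive. It is linear in the mean embedding of $U$ before the final projection. Counting the predictions of a published classifier is also additive. So are its confusion-matrix correction [22] and maximum likelihood with published class probabilities [25].

**THEOREM 4.** *Let $\mathcal C$ be the non-vertical lines in $\mathbb F_q^2$. Suppose that an additive $(\epsilon,0)$-private scheme, with $n$ records and $m$ target instances, has error $\alpha<1/3$ on $\mathcal M(\mathcal C,1/2)$ for $\frac13$-balanced targets. Then $\epsilon n+3\ln m\ge\ln q-2$.*

In contrast, Theorem 1 gives $n$ and $m$ independent of $q$.

PROOF. For a line $\ell$, let $P_1$ be uniform on $\ell$ and $P_2$ uniform on its complement. Let $\mu$ be uniform on the plane. Say that a release $z$ *serves* $\ell$ if the probability of $\sum_{x\in U}w_z(x)>0$ is larger by at least $1/2$ when $\rho_{u1}=2/3$ than when $\rho_{u1}=1/3$. Accuracy makes this difference at least $0.8$ on average over $Z$. So $Z$ serves the true line with probability at least $0.6$.

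Suppose that $z$ serves $\ell$. Change the distribution of the target instances one at a time. At some step, and for some values of the other instances, the probability increases by at least $1/(2m)$. Hence some level set $E=\{w_z>t\}$ has $\frac13(P_1-P_2)(E)\ge1/(2m)$. Since $P_1-\mu=(1-1/q)(P_1-P_2)$, we get $(P_1-\mu)(E)\ge3/(4m)$.

Order the plane by decreasing $w_z$, so that $E$ is an initial segment. Enlarge $E$ to the next initial segment whose size has the form $\lfloor jq^2/(4m)\rfloor$ with $1\le j\le4m$. This adds at most $1/(4m)$ to $\mu(E)$. So one of $4m$ sets $E'$ that depend only on $z$ has $(P_1-\mu)(E')\ge1/(2m)$.

The $q$ points of a uniformly random non-vertical line are pairwise independent. Hence $P_1(E')$ has mean $\mu(E')$ and variance at most $1/(4q)$. By Chebyshev's inequality, each $z$ serves at most a fraction $4m^3/q$ of the lines.

By pure privacy, the law of $Z$ is at most $e^{\epsilon n}$ times its law on one fixed input. Averaging over lines gives $0.6\le4e^{\epsilon n}m^3/q$. □

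### 5.2 Kernels on sets are universal

Let $K$ be a positive semidefinite kernel on $\mathcal X^m$ with $K(U,U)=1$. Write $\mathrm{MMD}_K$ for the distance between mean embeddings. Fix $c$, $\gamma$ and $\alpha\le1$. Say that $K$ *separates* a model *with margin $s$* if
$$\mathrm{MMD}_K(Q_\rho^m,Q_{\rho'}^m)\ge s$$
for every tuple in the model and all $\gamma$-balanced $\rho,\rho'$ with $\|\rho-\rho'\|_1>4\alpha$.

**THEOREM 5.** *Consider any model, with instance-labeled data and $\gamma$-balanced targets.*

*(i) Suppose that it has a $(1,\delta)$-private scheme with error $\alpha$, using $n$ records and $m_0$ target instances, where $\delta\le1/(240n)$. Then some kernel with $m=m_0+O(n^2/\gamma)$ separates it with a margin $s$ satisfying $\log(1/s)=O(n\log(cm)+c\log(3/\alpha))$.*

*(ii) Suppose that some kernel on $\mathcal X^m$ separates it with margin $s$. Then it has an $(\epsilon,0)$-private scheme with error $5\alpha$, whose sample sizes depend only on $c,m,s,\alpha$ and $\epsilon$.*

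PROOF. (i) Apply Corollary 1 with $\beta=1/240$, and include the analyst's randomness in the coins. Round the estimate to an $\alpha$-net of $\Delta_c$ with $J\le(3/\alpha)^c$ points, and call the result $e_\tau(U)$. For the published tag $\tau$, it is within $2\alpha$ of $\rho_u$ with probability at least $0.8$.

Define $K(U,U')=\Pr[e_\tau(U)=e_\tau(U')]$, where the probability is over the coins and a *uniform* tag $\tau$. The squared MMD is the expected squared $\ell_2$ distance between the laws of $e_\tau$ under the two targets.

Let $\|\rho-\rho'\|_1>4\alpha$. For the published tag, these two laws have expected total variation distance at least $0.6$. Their expected squared $\ell_2$ distance is therefore at least $1/J$. Passing to a uniform tag loses at most a factor $2^b$. So we can take $s^2=2^{-b}/J$.

(ii) Let $G$ be a net of the $\gamma$-balanced ratios with $\ell_1$ mesh $\min\{\alpha,s/(20m)\}$. Let $f$ be the sign of a centered Gaussian process on $\mathcal X^m$ with covariance $K$. Its covariance is $\frac2\pi\arcsin K$. This dominates $\frac2\pi K$, because the series of $\arcsin$ has nonnegative coefficients.

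Hence $\mathbb E(Q_\rho^mf-Q_{\rho'}^mf)^2\ge s^2/2$ whenever $\rho,\rho'\in G$ are more than $4\alpha$ apart. The square is at most $4$, so $|Q_\rho^mf-Q_{\rho'}^mf|\ge s/2$ with probability at least $s^2/16$. Publish $O(s^{-2}\log(2|G|))$ independent copies of $f$. With probability $0.99$, every such pair differs by at least $s/2$ on some copy.

For a block of $m$ training records, $f(x_1,\dots,x_m)\prod_i(c\rho_{y_i})$ is an unbiased estimate of $Q_\rho^mf$ and is bounded by $c^m$. The owner averages over disjoint blocks and adds Laplace noise, for every copy $f$ and every $\rho\in G$. The analyst estimates each $Q_{\rho_u}^mf$ from blocks of $U$. With sample sizes as stated, all estimates are within $s/20$ with probability $0.95$.

The analyst returns the $\hat\rho\in G$ that fits best in the maximum norm. Let $\rho_0\in G$ be nearest to $\rho_u$. Then $|Q_{\rho_0}^mf-Q_{\rho_u}^mf|\le s/20$, so $\rho_0$ fits within $3s/20$. It follows that $|Q_{\hat\rho}^mf-Q_{\rho_0}^mf|\le6s/20<s/2$ for every copy. Thus $\|\hat\rho-\rho_0\|_1\le4\alpha$, and the error is at most $5\alpha$. □

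## 6. RELATED WORK

The problem, the set-level supervision and the affine form of (2) come from Iyer, Nath and Sarawagi [19]. Without privacy, error bounds are known for estimators based on a fixed classifier or feature map [12, 22, 27]. Gerber et al. [16] study the trade-off between labeled and target sample sizes for kernel tests. Label privacy through aggregation is studied in [6], and private release of kernel means in [3, 11]. These works do not determine which models admit estimation from a fully private release.

For classification, approximate privacy is characterized by the Littlestone dimension [2, 9, 17], and pure privacy is strictly more demanding [4, 15]. The example of lines is from Feldman and Xiao [15]. Public unlabeled data [1, 4] and private prediction [13] avoid the Littlestone barrier, but in both settings the private algorithm sees the additional instances. In our setting only the analyst sees them. Our gain over [15] comes from the analyst holding a set. After decoding, the analyst may well be able to classify its members too.

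The ingredients of Theorem 2 have separate histories. Bun et al. [8] convert approximate privacy into replicability by subsampling and correlated sampling [18]. Sending a hash to a receiver with side information goes back to Slepian and Wolf [26], and Braverman and Rao [7] combine it with rejection sampling. We are not aware of an earlier use of the receiver's unlabeled data to remove $\delta$.

Ramsey arguments for thresholds are due to Alon et al. [2]; see also Livni and Moran [23]. Those arguments concern algorithms that output hypotheses. Theorem 3 compares the laws of arbitrary releases, and so allows any decoder and any amount of target data.

## 7. CONCLUSION

We characterized, in terms of the Littlestone dimension of a separating family, when class ratios can be estimated outside the trust boundary with both features and labels protected. Protecting features changes the governing quantity from the VC dimension to the Littlestone dimension. Requiring pure privacy changes it no further, because the analyst's own set can decode a short private hash.

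Several questions remain open. Our publisher and decoder are not computationally efficient, and the length of the public coins depends on $|\mathcal X|$. There is a wide gap between $\log^*d$ and $\mathrm{poly}(d,d^*)$, and we do not know whether class ratio estimation is polynomially equivalent to approximately private classification. Finally, our guarantee for set-labeled data does not cover targets from which a class is absent.
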